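# A Lower Bound on Cost-Preserving Transformations of the Generalized Traveling-Salesman Problem into the Standard Traveling-Salesman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:**

An instance of the directed generalized traveling-salesman problem (GTSP) with $n$ cities in $m$ nonintersecting clusters can be turned into an instance of the standard traveling-salesman problem (TSP) whose tour costs are exactly the costs of the generalized tours. Lien, Ma, and Wah do this with about $3n+m$ nodes. Glynn, Haythorpe, and Moeini use $2n-m$ nodes, plus one for each cluster of size three. We ask how small the TSP instance can be when nothing is assumed about how it is built. Suppose that the clusters have comparable sizes, that $m/\log n\to\infty$, and that the intercluster distances are linearly independent over the rationals. We prove that $2n-m-o(n)$ nodes are then necessary. This is tight whenever only $o(n)$ clusters have size three. For the same clusters, the bound also holds for some integer distances that satisfy the triangular inequality.

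**Keywords:** Cluster, directed graph, exact transformation, generalized traveling-salesman problem, lower bound, penalty, tour.

## 1. Introduction

The *Standard Traveling-Salesman Problem* (TSP) asks for a cheapest tour, that is, a cheapest cycle through all the nodes of a directed graph. In the *Generalized Traveling-Salesman Problem* (GTSP) considered here, $n$ nodes are partitioned into $m$ clusters. One seeks a cheapest *g-tour*, a cycle through exactly one node of each cluster.

A common way to solve the GTSP is to transform it and call a TSP solver. The G-S transformation of Lien, Ma, and Wah [1] uses about $3n+m$ nodes and has a strong property: every tour corresponds to a g-tour of the same cost, and conversely. Whatever tour a heuristic returns is therefore usable. We call a TSP instance *exact* if its tour costs are precisely the costs of the g-tours.

Smaller transformations were first obtained by giving up exactness. Noon and Bean [2] use $n$ nodes, and Dimitrijević and Šarić [3] use $2n$. Both rely on large penalties to make the unwanted tours expensive. Glynn, Haythorpe, and Moeini [4] recovered exactness by replacing each cluster of size $k$ with an *in-out graph* on $2k-1$ nodes, or six nodes if $k=3$. They also proved that no smaller in-out graphs exist. To our knowledge, theirs is the smallest exact transformation, and their lower bound is the closest earlier result to ours.

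That bound concerns one design, in which each cluster has its own subgraph, each city has its own entry and exit, and each distance is copied onto one edge. Another transformation might share nodes among clusters, store sums and differences of distances, or choose its graph after inspecting the distances. Counting the edge costs shows only that about $n$ nodes are needed. This leaves a natural question. Can exactness be had at about the size of the Noon–Bean instance?

We show that it cannot. Let the clusters have comparable sizes, let $m/\log n\to\infty$, and let the intercluster distances be linearly independent over the rationals, as almost all asymmetric distances are. Then every exact TSP instance has at least $2n-m-o(n)$ nodes (Theorem 10). More strongly, suppose that an instance has at most $2n-m-\varepsilon n$ nodes and that each of its tours has the cost of some g-tour. Then it reproduces the costs of only a vanishing fraction of the g-tours (Theorem 9). Under these assumptions the count in [4] is asymptotically optimal among all exact transformations, provided that only $o(n)$ clusters have size three.

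The proof compares two counts. A TSP instance on $N$ nodes must hold about $n^2$ independent costs. Exactness, however, restricts the ways in which edges of a tour can be exchanged. We use this to arrange the relevant edges in a graph that is nearly free of triangles outside $m$ of its nodes. Such a graph has room for only about $(N+m)^2/4$ edges, which gives $N+m\ge 2n-o(n)$.

## 2. Preliminaries

Let $G$ be a complete directed graph whose $n$ nodes are partitioned into $m\ge4$ clusters. Let $E$ be its set of intercluster edges and $d$ its distance measure. We call $d$ *generic* if the numbers $d(a)$, $a\in E$, are linearly independent over $\mathbb Q$. For example, independent uniform distances in $[1,2]$ satisfy the triangular inequality and are generic with probability one.

The g-tours defined above are the nonredundant g-tours of [1]. We write $\mathcal T$ for the set of them. A *g-cover* is a set of node-disjoint cycles that together contain exactly one node of each cluster. Both are regarded as subsets of $E$, and $\chi(K)\in\mathbb Q^E$ is the incidence vector of $K\subseteq E$. A 0–1 vector describes a g-cover if and only if it satisfies the *degree equations*: one edge leaves each cluster, and each node has equal indegree and outdegree.

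A *TSP instance* is any directed graph $G^*$ without loops or parallel edges, with real edge costs $c$. It need not be complete, and $N$ denotes its number of nodes. It is *sound* if every tour has the cost of some g-tour. It *represents* a g-tour $T$ if some tour has cost $d(T)$. Thus it is exact if it is sound and represents every g-tour. Allowing tour costs to be shifted by a constant would change nothing, since the shift can be spread over the edges.

A sequence of GTSP instances is *admissible* if

(i) $m/\log n\to\infty$; and

(ii) for a fixed $\rho$, the largest cluster has size at most $\rho p$, where $p$ is the size of the second smallest cluster.

Condition (ii) permits the one-node home cluster used in [1]. It gives $(m-1)p\le n\le\rho pm$. All asymptotic statements refer to an admissible sequence. Implied constants depend only on $\rho$ and on parameters declared fixed. We set

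$$\tau=\sqrt{m/\log n},\qquad t=\tau+\min\{m^2/n,\sqrt n\}.$$

If $n\ge m^2$, the minimum is at most $1$. Otherwise it is at most $m^{2/3}$, and $\log n\le2\log m$. Hence

$$\tau\to\infty,\qquad t\log n=o(m). \tag{1}$$

We use three published results.

(F1) A set of chords on $N$ points of a circle, no five of which cross pairwise in their interiors, has at most $8N$ members [5].

(F2) An undirected graph with $\nu\ge1$ nodes and $q$ edges has at least $q(4q-\nu^2)/(3\nu)$ triangles [6].

(F3) Let $f$ be a function of $m$ independent random variables that changes by at most $b$ when one variable changes. Then $\Pr[f\le \mathbf Ef-s]\le\exp(-2s^2/(mb^2))$ for $s>0$ [7].

## 3. The lower bound

Until Theorem 10, $d$ is generic and $G^*$ is a sound instance with $N\le2n$. Regard $\mathbb R$ as a vector space over $\mathbb Q$, and choose a linear map $\lambda:\mathbb R\to\mathbb Q^E$ that sends each $d(a)$ to the unit vector of $a$. The *weight* of an edge $e$ of $G^*$ is $w(e)=\lambda(c(e))$, and $w(H)$ is the total weight of a tour $H$. If $H$ has cost $d(T)$, then $w(H)=\chi(T)$. Consequently, **the weight of every tour is the incidence vector of a g-tour.**

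Section 3.1 collects facts about g-tours. Sections 3.2 and 3.3 study the edge exchanges available in one tour of $G^*$. Section 3.4 counts the nodes.

### 3.1. Three properties of g-tours.

To generate a uniformly random g-tour, choose independently for each cluster a uniform node and a uniform key in $[0,1]$. Then visit the chosen nodes in the cyclic order of the keys.

Lemma 1 shows that a large family of g-tours spans nearly all of $\mathbb Q^E$. Projecting onto a determining set of coordinates is a standard device, used for example by Odlyzko [8].

**Lemma 1.** *For every fixed $\theta>0$ there is a $\zeta>0$ such that, for large $n$, the vectors of any family of at least $e^{-\zeta m}|\mathcal T|$ g-tours span a space of dimension at least $(1-\theta)n^2$.*

*Proof.* Consider a family whose span has smaller dimension. There is a set $I\subseteq E$ with $|I|<(1-\theta)n^2$ such that projection onto the coordinates in $I$ is injective on the span. Each member $T$ is then determined by $T\cap I$.

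Every cluster has size at most $2\rho n/m$. Hence $|E|=(1-o(1))n^2$, and $|E\setminus I|\ge\theta n^2/2$ for large $n$. Each edge of $E$ lies in a random g-tour with probability at least $m/(4\rho^2n^2)$. The mean of $|T\setminus I|$ is therefore at least $2\kappa m$, where $\kappa=\theta/(16\rho^2)$. Changing the node and key of one cluster replaces at most three edges. By (F3), at most $e^{-2\kappa^2m/9}|\mathcal T|$ g-tours have $|T\setminus I|\le\kappa m$.

Now let $j>\kappa m$. Deleting $j$ edges from a g-tour leaves $j$ paths, possibly single nodes, which can be joined into $(j-1)!$ g-tours. By double counting, at most $|\mathcal T|\binom mj/(j-1)!$ sets of $m-j$ edges are contained in g-tours. This bounds the number of members with $|T\setminus I|=j$. The family thus has at most

$$\left(e^{-2\kappa^2m/9}+2^m/\lfloor\kappa m\rfloor!\right)|\mathcal T|$$

members. For large $n$ this is less than $e^{-\zeta m}|\mathcal T|$ with $\zeta=\kappa^2/9$. ∎

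Lemma 2 lists the g-covers that are close to a given g-tour.

**Lemma 2.** *Let $T$ be a g-tour and $K\ne T$ a g-cover. Then $K$ is one of the following:*

*(i) a substitution, obtained by replacing one node of $T$ with another node of its cluster;*

*(ii) an exchange, obtained by replacing two node-disjoint edges $(u,v),(u',v')$ of $T$ with $(u,v'),(u',v)$;*

*(iii) a distant g-cover, meaning that $|T\setminus K|\ge3$.*

*Proof.* Both sets have $m$ edges. Any $m-1$ edges of $T$ force the last one, so $|T\setminus K|\ge2$. Suppose that equality holds. If the two missing edges are consecutive, the common edges form a path through all clusters but one. Then $K$ closes this path through a node of the remaining cluster. Otherwise the common edges form two paths, each with at least one edge, that together meet all clusters. Since $K\ne T$, it closes each path on itself. ∎

Thus $T$ has at most $n$ substitutions, and at most one exchange for each pair of its edges.

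A *square vector* is a vector

$$w(u,v')+w(u',v)-w(u,v)-w(u',v'),$$

where all four edges belong to $G^*$. We call a g-tour $T$ *typical* if at most $\tau n$ square vectors have the form $\chi(K)-\chi(T)$ with $K$ distant from $T$.

**Lemma 3.** *All but $o(|\mathcal T|)$ g-tours are typical.*

*Proof.* Take a square vector that has the stated form for some $T$, and fix three of its negative coordinates. These three edges lie in every such $T$. They form node-disjoint paths with at least four nodes in distinct clusters, and at least three of these clusters have size at least $p$. A random g-tour contains the three edges with probability at most

$$p^{-3}\,\frac{(m-4)!}{(m-1)!}=O(n^{-3}).$$

There are at most $N^4\le16n^4$ square vectors, so the expected number having the stated form is $O(n)$. The lemma follows from Markov's inequality and (1). ∎

### 3.2. Switching edges in a tour.

Fix a tour $H=v_1\to\cdots\to v_N\to v_1$ of $G^*$ with $w(H)=\chi(T)$. Fix also a set $B$ of edges of $G^*$ whose weights are linearly independent. Choose a maximal subset $B'\subseteq B$ whose weights remain independent modulo the span of the weights of the $N$ edges of $H$. Then $|B\setminus B'|\le N$, and $B'$ contains no edge of $H$.

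We call $1,\dots,N$ the *positions* and write $\langle x,y\rangle=(v_x,v_{y+1})$, with $v_{N+1}=v_1$. The edge of $H$ at position $x$ is $\langle x,x\rangle$. Let $\Delta$ be the directed graph on the positions that has an arc $x\to y$ whenever $\langle x,y\rangle\in B'$. It has $|B'|$ arcs and no loops.

A *short cycle* is a directed cycle of $\Delta$ of length two or three. One of length two is also called a *chord*. To *switch* a short cycle $\alpha$ is to replace $\langle x,x\rangle$ with $\langle x,y\rangle$ for each arc $x\to y$ of $\alpha$. This changes the total weight by

$$\delta(\alpha)=\sum_{x\to y\text{ in }\alpha}\bigl(w\langle x,y\rangle-w\langle x,x\rangle\bigr).$$

By the choice of $B'$, we have $\delta(\alpha)\ne0$, and distinct chords have distinct vectors $\delta$. The vector of a chord is a square vector.

Consider $h$ disjoint short cycles of the same length $r$, and number their positions $0,\dots,rh-1$ in increasing order. We call the cycles *parallel* if, for some $g\in\{1,r-1\}$, their arcs are $i\to i+gh \pmod{rh}$. Every subfamily of a parallel family is parallel. If the positions are placed in order on a circle, parallel chords are exactly pairwise crossing chords.

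A parallel family with $h=r$ is a *block*. Its *windows* are the $r$ ranges of positions from number $jr$ to number $jr+r-1$, for $0\le j<r$.

Lemma 4 identifies switches that produce tours. A block of two chords is the double-bridge move of TSP local search, and part (i) for chords is a special case of a theorem of Cohn and Lempel [9].

**Lemma 4.** *(i) Switching $h$ parallel cycles of length $r$ gives a tour whenever $r$ divides $h$.*

*(ii) Switching two blocks with disjoint windows gives a tour.*

*Proof.* Deleting the switched edges leaves paths $Q_0,\dots,Q_{rh-1}$, where $Q_i$ lies between positions number $i$ and $i+1$. After the switch, $Q_i$ is followed by $Q_{i+1+gh}$, with indices modulo $rh$. The number $1+gh$ is coprime to $h$, and hence to $rh$ when $r$ divides $h$. This proves (i).

For a block, the edges outside the windows are those of the paths $Q_i$ with $i\equiv-1\pmod r$. Each step along the new tour increases the index by $1$ modulo $r$, and $r$ steps increase it by $r$ modulo $r^2$. These paths therefore keep their cyclic order. So after one block is switched, the edges at the positions of the other block are still present in the same cyclic order. Part (i) applies to them, which proves (ii). ∎

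Switching a single cycle need not give a tour. Lemma 5 shows that soundness nevertheless controls each member of a sufficiently large parallel family.

**Lemma 5.** *Let $\alpha_1,\dots,\alpha_h$ be parallel cycles of length $r$, with $h\ge2r+1$. For each $a\in E$, at most one $\delta(\alpha_i)$ has a nonzero $a$-coordinate. Moreover, each $\chi(T)+\delta(\alpha_i)$ is the vector of a g-cover different from $T$.*

*Proof.* Let $f_0$ and $f_i$ be the $a$-coordinates of $\chi(T)$ and $\delta(\alpha_i)$. By Lemma 4 and soundness,

$$f_0+\sum_{i\in J}f_i\in\{0,1\}\quad\text{whenever $r$ divides $|J|$}. \tag{2}$$

Comparing $r$-sets that differ in one element shows that any two of $f_1,\dots,f_h$ differ by $0$ or $\pm1$. They therefore take at most two values, which differ by $1$. If both values occurred twice, two suitable $r$-sets would have sums differing by $2$, contrary to (2).

Hence at least $2r$ of the $f_i$, and all but at most one, have a common value $f$. By (2), the numbers $f_0$, $f_0+rf$, and $f_0+2rf$ all lie in $\{0,1\}$. Thus $f=0$, which proves the first assertion. Applying (2) to an $r$-set whose other members have value zero gives $f_0+f_i\in\{0,1\}$ for every $i$.

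Every sum of $r$ distinct members of the list $\delta(\alpha_1),\dots,\delta(\alpha_h)$ satisfies the homogeneous degree equations. So does every difference $\delta(\alpha_i)-\delta(\alpha_j)$, and therefore so does each $\delta(\alpha_i)$. Thus $\chi(T)+\delta(\alpha_i)$ describes a g-cover. It differs from $T$ because $\delta(\alpha_i)\ne0$. ∎

### 3.3. The short cycles of $\Delta$.

We now find at most $m$ positions that account for almost all short cycles.

Let $\ell=\lceil\sqrt N\rceil$, and divide the positions into at most $\ell$ *intervals* of at most $\ell$ consecutive positions. A short cycle is *spread* if its positions lie in distinct intervals. Two spread cycles belong to the same *class* if one is obtained from the other by adding the same integer to all its positions, with each position staying in its interval. A class is a parallel family, ordered by this shift. A cycle is *deep* if it is spread and has at least three members of its class before it and at least three after it.

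A class is determined by its intervals, its orientation, and the differences between its positions. For $r\in\{2,3\}$, it follows that

$$O(n^{r-3/2})\text{ classes of length-}r\text{ cycles meet two given intervals.} \tag{3}$$

There are $O(n)$ pairs of intervals, and each class has at most six members that are not deep. Also, only $O(N^{r-1}\ell)$ cycles of length $r$ are not spread. Hence

$$O(n^{r-1/2})\text{ cycles of length }r\text{ are not deep.} \tag{4}$$

For $a\in T$, let $\mathcal F_a$ be the set of deep cycles $\alpha$, of either length, for which the $a$-coordinate of $\delta(\alpha)$ is $-1$. By Lemma 5, every deep cycle belongs to some $\mathcal F_a$, and $\mathcal F_a$ has at most one member in each class.

Lemma 6 shows that $\mathcal F_a$ is small unless its members pass through one position.

**Lemma 6.** *If $\mathcal F_a$ is nonempty and its members have no common position, then it contains $O(n^{r-3/2})$ cycles of length $r$, for $r=2,3$.*

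*Proof.* We establish two claims.

*Claim 1. Any two members of $\mathcal F_a$ share a position or meet two common intervals.*

Suppose that $\alpha,\beta\in\mathcal F_a$ are disjoint and meet at most one common interval. If there is such an interval, assume that the position of $\alpha$ in it comes first. Complete $\alpha$ to a block with earlier members of its class, and complete $\beta$ to a block with later members of its class. The two blocks have disjoint windows, so switching both gives a tour by Lemma 4.

By Lemma 5, the added cycles contribute nothing to coordinate $a$. The weight of the new tour thus has $a$-coordinate $1-1-1=-1$. This contradicts soundness.

*Claim 2. There are at most twelve intervals such that every member of $\mathcal F_a$ meets two of them.*

Choose $\alpha\in\mathcal F_a$. For each position $x$ of $\alpha$, choose $\beta_x\in\mathcal F_a$ not containing $x$. Take the intervals met by these at most four cycles.

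Let $\omega\in\mathcal F_a$. By Claim 1, either $\omega$ meets two intervals of $\alpha$ or it contains a position $x$ of $\alpha$. In the second case, either it meets two intervals of $\beta_x$ or it contains a position $y$ of $\beta_x$. In the last case $y\ne x$, and $x$ and $y$ lie in distinct intervals because $\omega$ is spread. The claim holds in every case.

Since $\mathcal F_a$ has at most one member in each class, the lemma follows from Claim 2 and (3). ∎

Lemma 7 supplies the required set of positions.

**Lemma 7.** *If $T$ is typical, there is a set $S$ of at most $m$ positions such that*

*(i) $O(n^{5/2})$ cycles of length three avoid $S$; and*

*(ii) $O(nt)$ chords have a position outside $S$.*

*Proof.* Whenever $\mathcal F_a$ is nonempty and its members have a common position, choose one and call it $s(a)$. Let $S$ be the set of chosen positions.

Call a short cycle *anchored* if it is deep and $s(a)$ is defined for every $\mathcal F_a$ to which it belongs. By (4), Lemma 6, and $m\le n$, only $O(n^{r-1/2})$ cycles of length $r$ are not anchored. Every anchored cycle meets $S$, which proves (i).

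For (ii), classify a chord $\alpha$ by the vector $\chi(T)+\delta(\alpha)$. Distinct chords give distinct vectors, none equal to $\chi(T)$. By Lemma 2 there are four cases.

*Case 1. The vector does not describe a g-cover.*

By Lemma 5, no five such chords cross pairwise. By (F1), there are at most $8N$ of them.

*Case 2. The vector describes a substitution.*

There are at most $n$ such chords.

*Case 3. The vector describes a distant g-cover.*

Since $T$ is typical, there are at most $\tau n$ such chords.

*Case 4. The vector describes an exchange.*

There are at most $m^2$ such chords. We also show that only $O(n^{3/2})$ of them have a position outside $S$. It suffices to count the anchored ones.

An anchored chord whose exchange removes $a$ and $a'$ contains both $s(a)$ and $s(a')$. It lies inside $S$ unless $s(a)=s(a')$. For a position $z$, let $\mu_z$ be the number of edges $a\in T$ with $s(a)=z$. At most $N$ chords contain $z$, and each pair $\{a,a'\}$ belongs to at most one exchange. The number of remaining chords is therefore at most

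$$\sum_z\min\{N,\mu_z^2\}\le\sum_z\mu_z\sqrt N\le m\sqrt N=O(n^{3/2}).$$

The four cases give $O(\tau n+\min\{m^2,n^{3/2}\})=O(nt)$ chords. ∎

### 3.4. The number of nodes.

For an edge $e=(u,v)$ of $G^*$, define

$$R(e)=\{(u',v')\in B:\ (u',v)\in B\text{ and }(u,v')\in B\}.$$

This set depends on $B$ and $e$ but not on $H$. Lemma 8 shows that if $B$ is too large, some $R(e)$ is large and is almost unused by $H$.

**Lemma 8.** *Fix $\gamma>0$. Suppose that $T$ is typical and $|B|\ge(N+m)^2/4+\gamma n^2$. For large $n$, there is an edge $e$ of $H$ with*

$$|R(e)|\ge\gamma^2n^2/28\qquad\text{and}\qquad|H\cap R(e)|=O(t).$$

*Proof.* Take $S$ from Lemma 7, and let $\sigma=|S|$ and $\nu=N-\sigma$. Let $U$ be the undirected graph on the positions outside $S$ in which two positions are adjacent if $\Delta$ has an arc between them. Let $q$ be its number of edges.

At most $\sigma^2$ arcs of $\Delta$ lie inside $S$. Any other pair of positions carries two arcs only if it is one of the chords counted in Lemma 7(ii). Since $nt=o(n^2)$ by (1),

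$$|B|-N\le|B'|\le\sigma^2+\sigma\nu+q+o(n^2).$$

Moreover, $(N+m)^2/4\ge(N+\sigma)^2/4=\sigma^2+\sigma\nu+\nu^2/4$. Hence $q\ge\nu^2/4+\gamma n^2/2$ for large $n$. By (F2) and $\nu\le2n$, the graph $U$ has at least $\gamma^2n^3/6$ triangles.

Each triangle carries either a directed cycle of length three or arcs $x\to z$, $z\to y$, and $x\to y$. By Lemma 7(i), at least $\gamma^2n^3/7$ triangles are of the second kind. For such a triangle, $\langle x,y\rangle$ belongs to $R_z=R(\langle z,z\rangle)$. Thus

$$\sum_{z\notin S}|R_z|\ge\gamma^2n^3/7.$$

The terms smaller than $\gamma^2n^2/28$ contribute at most $\gamma^2n^3/14$, and no term exceeds $4n^2$. So at least $\gamma^2n/56$ positions $z\notin S$ satisfy $|R_z|\ge\gamma^2n^2/28$.

Next suppose that $\langle x,x\rangle\in R_z$, with $z\notin S$ and $x\ne z$. Then $\langle x,z\rangle$ and $\langle z,x\rangle$ belong to $B$. Either one of them lies in $B\setminus B'$, or $x$ and $z$ form a chord with a position outside $S$. Counting also the case $x=z$, Lemma 7(ii) gives

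$$\sum_{z\notin S}|H\cap R_z|\le N+2|B\setminus B'|+O(nt)=O(nt).$$

One of the at least $\gamma^2n/56$ positions found above therefore has $|H\cap R_z|=O(t)$. ∎

Theorem 9 follows by applying Lemma 8 repeatedly. Each application freezes many edges while discarding relatively few tours.

**Theorem 9.** *Fix $0<\varepsilon\le1$. Along an admissible sequence of GTSP instances with generic distances, any sound TSP instances with $N\le2n-m-\varepsilon n$ represent only $o(|\mathcal T|)$ g-tours.*

*Proof.* Suppose that, along a subsequence, at least $\eta|\mathcal T|$ g-tours are represented, for a fixed $\eta>0$. For each represented typical g-tour, choose one tour of the same cost. By Lemma 3, this gives a family of at least $\eta|\mathcal T|/2$ tours with distinct weights.

Put $\gamma=\varepsilon/4$, and let $\zeta$ be given by Lemma 1 for $\theta=\varepsilon/8$. Consider any subfamily $\mathcal H$ with $|\mathcal H|\ge e^{-\zeta m}|\mathcal T|$. Call an edge *variable* if it lies in some but not all tours of $\mathcal H$. Let $B$ be a maximal set of variable edges with linearly independent weights.

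The weight of each tour of $\mathcal H$ lies in the span of the weights of $B$ and one further vector, the total weight of the edges common to all these tours. By Lemma 1, $|B|\ge(1-\varepsilon/8)n^2-1$. On the other hand,

$$(N+m)^2/4\le(1-\varepsilon/2)^2n^2\le(1-\varepsilon/2)n^2.$$

Thus $|B|\ge(N+m)^2/4+\gamma n^2$ for large $n$.

Apply Lemma 8 to each $H\in\mathcal H$, with this same $B$, and call the resulting edge $e_H$. By (1), the pair $(e_H,\,H\cap R(e_H))$ takes at most

$$N^2(N^2+1)^{O(t)}=e^{o(m)}$$

values. Keep only the tours with the most frequent value. These tours agree on a set $R(e)$ of at least $\gamma^2n^2/28$ edges, all of which were variable before. No edge becomes variable when tours are discarded. We have therefore reduced the number of variable edges by at least $\gamma^2n^2/28$, and divided the size of the family by at most $e^{o(m)}$.

Start with the whole family and perform this step $\lceil112/\gamma^2\rceil+1$ times. The number of steps is fixed, so for large $n$ the family always has at least $e^{-\zeta m}|\mathcal T|$ members, and every step is justified. In total, more than $4n^2$ edges cease to be variable. This is impossible, since $G^*$ has at most $N^2\le4n^2$ edges. ∎

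Theorem 10 combines this bound with the construction of [4].

**Theorem 10.** *Consider an admissible sequence of GTSP instances. Let $m_3$ be the number of clusters of size three, and let $N_{\min}$ be the least number of nodes in an exact TSP instance. If the distances are generic, then*

$$2n-m-o(n)\le N_{\min}\le2n-m+m_3.$$

*For the same clusters, there are also positive integer distances satisfying the triangular inequality for which both bounds hold.*

*Proof.* For generic distances, the lower bound follows from Theorem 9.

The upper bound, valid for all distances, is due to Glynn, Haythorpe, and Moeini [4]. For every $k$ they give a directed graph with $2k-1$ nodes, or six if $k=3$, with entries $i_1,\dots,i_k$ and exits $o_1,\dots,o_k$. It has a Hamiltonian path from $i_j$ to $o_l$ exactly when $j=l$. It cannot be covered by two or more disjoint paths from entries to exits. Replace each cluster with such a graph, with internal edges of cost zero. For $(u,v)\in E$, join the exit of $u$ to the entry of $v$ at cost $d(u,v)$. The resulting instance is exact.

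For the last assertion, fix the clusters and let $N_0$ be the least value of $N_{\min}$ over all generic distances. By Theorem 9, $N_0\ge2n-m-o(n)$.

Take a directed graph on fewer than $N_0$ nodes, and a relation $\Phi$ between its tours and $\mathcal T$ that involves every tour and every g-tour. Consider the vectors $d\in\mathbb R^E$ for which some costs $c$ satisfy $c(H)=d(T)$ for all $(H,T)\in\Phi$. They form a linear subspace. It contains no generic vector, so it is proper.

There are finitely many choices of graph and relation. Some rational point of $(1,2)^E$ therefore avoids all these subspaces. Give the intracluster edges distance $1$. All distances now lie in $[1,2]$, so the triangular inequality holds. Clearing denominators gives integer distances with $N_{\min}\ge N_0$. ∎

## 4. Summary

For generic directed distances, clusters of comparable sizes, and $m/\log n\to\infty$, every exact TSP instance has at least $2n-m-o(n)$ nodes, however it is constructed. In particular, the penalties of the $n$-node Noon–Bean instance cannot be traded for exactness without adding $n-m-o(n)$ nodes. When all clusters have a fixed size $k\ne3$, the least possible size is $(2k-1+o(1))m$.

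The result leaves two cases open. For clusters of size three, the least size lies between $(5-o(1))m$ and $6m$. Symmetric distances are not generic in our sense, and the proof does not cover them.
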